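# Limits on the speed of generalized subgradient methods for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider iterations for a monotone equation $g(x)=0$ in which every step is taken opposite to a convex combination of the values of $g$ found so far. Steplengths and weights are arbitrary, so all methods with nonnegative momentum are included. Let $g$ be the gradient of a $\mu$-strongly convex, $L$-smooth function, $L\ge 2\mu$, plus a $b$-Lipschitz monotone map. We show that the best worst-case linear rate of the iterates is $\exp(-\Theta(k/N))$, where $N=\nu(\sqrt{L/\mu}+\nu)$ and $\nu=1+b/\mu$. Thus memory does not improve the order of the plain gradient step once $b\ge\sqrt{\mu L}$. For every $K$ we also give a bilinear saddle point problem on which no such iteration gets closer to the solution within $K$ steps, and a nonexpansive map on which the residual remains at least of order $1/\sqrt K$. The examples are linear and have dimension $O(K)$. The lower bounds concern iterates, not their averages, and their absolute constants are very poor.

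*Keywords:* Subgradient optimization; Momentum; Monotone operators; Lower bounds

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R^n$ be a monotone map with a zero $x^*$. Examples are the gradient of a convex function, the map $(\nabla_p\Lambda,-\nabla_q\Lambda)$ of a convex–concave Lagrangian $\Lambda(p,q)$, and the residual of a nonexpansive map. The simplest way to look for $x^*$ is the plain step $x_{k+1}=x_k-h_kg_k$, where $g_k=g(x_k)$.

For convex minimization, Kim and Ahn [8] and Brännlund [3] studied the *generalized subgradient method*

$$x_{k+1}=x_k-h_kd_k,\qquad d_k=\sum_{i=1}^k\alpha_i^kg_i,\qquad h_k\ge0,\quad \alpha_i^k\ge0,\quad\sum_{i=1}^k\alpha_i^k=1. \tag{1}$$

Brännlund found the steplength and weights that give the best guarantee for a single step when the optimal value is known. We ask what the best choice can achieve over many steps, and how this changes when $g$ is no longer a gradient. Since (1) contains the heavy ball method, Nesterov's method and the inertial fixed point methods, this amounts to asking how much nonnegative momentum can do. We answer the question, up to absolute constants $c,C>0$, in three cases.

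*Case 1.* $g=\nabla f+R$, where $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, $L\ge2\mu>0$, and $R$ is monotone and $b$-Lipschitz. Put

$$\kappa=L/\mu,\qquad \nu=1+b/\mu,\qquad N=\nu(\sqrt\kappa+\nu). \tag{2}$$

In $K$ steps, one method of the form (1) multiplies the distance to $x^*$ by at most $\sqrt{2\kappa}\,e^{-K/(256N)}$. In the worst case, no method of the form (1) does better than $2^{-1/2}e^{-CK/N}$.

*Case 2.* $g$ is monotone and Lipschitz. In the worst case, none of the first $K$ steps leads to a point closer to $x^*$ than $x_1$.

*Case 3.* $g(x)=x-\Phi(x)$ with $\Phi$ nonexpansive. In the worst case, $\|g_k\|\ge c\|x_1-x^*\|/\sqrt K$ during the first $K$ steps. The plain step attains this order.

Each lower bound comes from one linear problem of dimension $O(K)$ and holds for all sequences (1) on that problem. The coefficients may therefore be adaptive, random, or chosen with full knowledge of $g$.

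The earlier negative results on momentum that we know of for these problems assume constant coefficients [5,6,18,19] or no memory [15]. The usual counterexample, rotation of the plane through a right angle, fails against (1). After five plain unit steps, $g_1,\dots,g_6$ positively span the plane, and the next step can land on $x^*$. We use instead an integral inequality for the polynomials that (1) can generate, Theorem 3.2.

The upper bound is proved in Section 2 and the lower bounds in Section 3. Section 4 compares them with what is known for other methods. All norms are Euclidean and all logarithms are natural.

## 2. Convergence

In Case 1 it is enough to use Nesterov's method with constant parameters [12], with damping adapted to $b$. Written in terms of the points where $g$ is evaluated, the method is

$$m_1=0,\qquad m_{k+1}=\beta(m_k-\eta g_k),\qquad x_{k+1}=x_k-\eta g_k+m_{k+1}. \tag{3}$$

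For $\eta,\beta\ge0$ this has the form (1). The following proof is a Lyapunov argument of the standard kind.

**Theorem 2.1.** *In Case 1, let $\eta=1/(64\mu(\sqrt\kappa+\nu)^2)$, $\gamma=\nu/(2(\sqrt\kappa+\nu))$ and $\beta=1-\gamma$. Then* (3) *satisfies*

$$\|x_{k+1}-x^*\|\le\sqrt{2\kappa}\,e^{-k/(256N)}\|x_1-x^*\|,\qquad k\ge0.$$

**Proof.** After a translation and the transfer of a constant vector between $\nabla f$ and $R$, we may assume $x^*=0$, $f(0)=0$ and $\nabla f(0)=R(0)=0$. Multiply $f,R,\mu,L,b$ by $\eta$. This leaves (2) unchanged and makes the steplength one, and now

$$L\le\tfrac12,\qquad \gamma=4\nu\sqrt\mu\le\tfrac12,\qquad 16b^2\le\gamma^2\mu .$$

We omit the index $k$ and mark the next iterate by $+$. Put $p=x-m$ and $s=\gamma x+\beta m$, so that $p_+=x-g$ and $s_+=s-g$. Define

$$V=(1+\beta)f(p)+\tfrac12\|s\|^2+\tfrac1{2\beta}\|m\|^2 .$$

Smoothness and $R(x)^{\mathrm T}g\le b^2\|x\|^2+\frac14\|g\|^2$ give

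$$f(p_+)\le f(x)-\tfrac12\|g\|^2+b^2\|x\|^2 .$$

Expanding the squares gives

$$\tfrac12\|s_+\|^2+\tfrac1{2\beta}\|m_+\|^2=\tfrac12\|s\|^2+\tfrac\beta2\|m\|^2-\gamma g^{\mathrm T}x-2\beta g^{\mathrm T}m+\tfrac{1+\beta}2\|g\|^2 .$$

The assumptions on $f$ and $R$ also give

$$g^{\mathrm T}x\ge f(x)+\tfrac\mu2\|x\|^2,\qquad g^{\mathrm T}m\ge f(x)-f(p)-b\|x\|\|m\| .$$

When these relations are combined, the terms in $f(x)$ and $\|g\|^2$ cancel. Since $(1/\beta-\beta)/2\ge\gamma$,

$$\begin{aligned}V-V_+&\ge\gamma f(p)+\gamma\|m\|^2+\left(\tfrac{\gamma\mu}2-2b^2\right)\|x\|^2-2b\|x\|\|m\|\\&\ge\gamma f(p)+\tfrac\gamma2\|m\|^2+\tfrac{\gamma\mu}4\|x\|^2 .\end{aligned}$$

We have $V\le2f(p)+\gamma^2\|x\|^2+2\|m\|^2$ and $\mu\le\gamma^2$. Hence $V-V_+\ge\mu V/(4\gamma)=V/(128N)$. Finally, $\gamma^2\|x\|^2\le4V$ at every iterate, and initially $4V\le(4L+2\gamma^2)\|x_1\|^2\le2\kappa\gamma^2\|x_1\|^2$. □

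For comparison, return to the original scaling, still with $x^*=0$ and $\nabla f(0)=R(0)=0$. Then $\|g(x)\|^2\le2(L+b^2/\mu)\,g(x)^{\mathrm T}x$. The plain step with $h_k=1/(2(L+b^2/\mu))$ therefore halves the distance to $x^*$ in $O(\kappa+\nu^2)$ steps.

## 3. Lower bounds

If $g(x)=Ax$, then (1) gives $x_k=P_k(-A)x_1$, where

$$P_1=1,\qquad P_{k+1}(u)=P_k(u)+u\sum_{i=1}^kh_k\alpha_i^kP_i(u). \tag{4}$$

We call any such $P=P_{k+1}$ *admissible of order $k$*. It has degree at most $k$, nonnegative coefficients and $P(0)=1$. For $s>0$, the polynomial $P(su)$ is also admissible of order $k$.

### 3.1. A delay equation

Infinitesimal plain steps would produce an exponential $e^{Tu}$, which has modulus one on the imaginary axis. We compare an admissible $P$ with the exponential that agrees with it at a point $\sigma>0$. Put

$$T(\sigma)=\frac{\log P(\sigma)}{\sigma},\qquad D(\sigma)=T(\sigma)-T(1).$$

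The next lemma says that $P$ can exceed this exponential at complex points only if it falls short of it on the real axis.

**Lemma 3.1.** *Let $P$ be admissible of order $k$ and let $0<\sigma\le\frac34$. Then $D(\sigma)\ge0$, and*

$$\log|P(u)|\le T(\sigma)\operatorname{Re}u+30D(\sigma)\qquad\text{if }\operatorname{Re}u\ge\sigma,\ |u|\le1, \tag{5}$$

$$\log P(r)\le T(\sigma)r-\tfrac1{10}r^2D(\sigma)\qquad\text{if }\tfrac43\sigma\le r\le1, \tag{6}$$

$$10D(\sigma)\ge\lambda T(\sigma)-\lambda^2\min\{k,\log P(1/\lambda)\}\qquad\text{if }0<\lambda\le1. \tag{7}$$

**Proof.** Write $T=T(\sigma)$ and $D=D(\sigma)$. Build $P$ from $1$ by adding the nonzero terms $h_j\alpha_i^j\,uP_i(u)$ of (4) one at a time, in order of increasing $j$. Let each coefficient grow continuously from zero to its final value. The value at $\sigma$ increases strictly along this path of polynomials. We may therefore parametrize the path as $Q_t$, $0\le t\le T$, with $Q_t(\sigma)=e^{\sigma t}$. Then $P_j=Q_{t_j}$, where $0=t_1\le\dots\le t_{k+1}=T$.

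While the term with indices $(j,i)$ is being added, define the *delay* $\ell(t)=t-t_i$. It satisfies $\ell(t)\ge t-t_j\ge0$. The derivative $\partial_tQ_t(u)$ is a multiple of $uP_i(u)$, and evaluation at $\sigma$ shows that the factor is $e^{\sigma\ell(t)}$. For fixed $u$, the function $F(t)=e^{-ut}Q_t(u)$ thus satisfies $F(0)=1$ and, except at finitely many points,

$$F'(t)=u\left[e^{-(u-\sigma)\ell(t)}F(t-\ell(t))-F(t)\right]. \tag{8}$$

Define

$$\psi(r)=r\int_0^T\min\{1,r\ell(t)\}\,dt .$$

Then $\psi(r)\ge r^2\psi(1)$ for $0<r\le1$, and $\psi(r)\le r^2\psi(1)$ for $r\ge1$.

First take a real $u=r\ge\frac43\sigma$, and let

$$G_q(t)=\exp\Big(-qr\int_0^t\min\{1,r\ell(s)\}\,ds\Big).$$

We have $G_q(t)\le G_q(t-\ell)\le e^{qr\ell}G_q(t)$. If $F$ is replaced by $G_{1/10}$, the right side of (8) is at most

$$-r(1-e^{-3r\ell/20})G_{1/10}\le-\tfrac r{10}\min\{1,r\ell\}\,G_{1/10}=G_{1/10}' ,$$

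by concavity and $1-e^{-3/20}>\frac1{10}$. If $F$ is replaced by $G_1$, the right side is at least $-r(1-e^{-r\ell})G_1\ge G_1'$.

Consequently both $Y=G_{1/10}-F$ and $Y=F-G_1$ satisfy $Y(0)=0$ and

$$(e^{rt}Y)'\ge re^{rt}e^{-(r-\sigma)\ell}\,Y(t-\ell).$$

On each interval of the construction, $t-\ell(t)$ is a constant that does not exceed the left endpoint. Induction over the intervals gives $Y\ge0$. At $t=T$ this reads

$$-\psi(r)\le\log P(r)-Tr\le-\tfrac1{10}\psi(r). \tag{9}$$

Taking $r=1$ gives $0\le\psi(1)/10\le D\le\psi(1)$. The right inequality of (9) now yields (6).

The left inequality of (9), at $r=1/\lambda$, yields $\psi(1)\ge\lambda T-\lambda^2\log P(1/\lambda)$. Moreover,

$$\psi(1)\ge\sum_{j=1}^k\int_{t_j}^{t_{j+1}}\min\{\lambda,t-t_j\}\,dt\ge\lambda T-\tfrac12k\lambda^2 .$$

This proves (7).

Finally, let $\operatorname{Re}u\ge\sigma$ and $|u|\le1$, and put $M(t)=\max_{[0,t]}|F|$. By (8), $|F'|\le2M$, so $|F(t-\ell)-F(t)|\le2\ell M(t)$. Also $|e^{-(u-\sigma)\ell}-1|\le\ell$. A second use of (8) gives $|F'|\le3\min\{1,\ell\}M$. By Gronwall's inequality, $\log|F(T)|\le3\psi(1)\le30D$, which is (5). □

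### 3.2. An integral inequality

Fix the absolute constants

$$a_0=\exp(-10^6),\qquad\delta_0=a_0^2/40 .$$

**Theorem 3.2.** *For each $\delta\in[0,\delta_0]$ there is a symmetric probability measure $w_\delta$ on $[-\frac12,\frac12]$, with infinite support, such that every admissible $P$ of order $k$ satisfies*

$$\int\log|P(-\delta+\mathrm i\theta)|\,dw_\delta(\theta)\ge-\frac{4\delta^2}{\delta_0}\min\{k,\log P(1/\delta)\}. \tag{10}$$

*For $\delta=0$ the right side is read as zero. Furthermore, $\int\log|\theta|\,dw_\delta\ge-C_0$ for an absolute constant $C_0$.*

We use the classical Poisson inequality for a strip, see [7]. If $H$ is analytic in $\Sigma=\{0<\operatorname{Re}z<\pi/2\}$, and bounded and continuous on its closure, then

$$\log|H(\pi/4)|\le\int_{-\infty}^\infty\big(\log|H(\mathrm iy)|+\log|H(\pi/2+\mathrm iy)|\big)\,\rho(y)\,dy,\qquad\rho(y)=\frac1{\pi\cosh2y}. \tag{11}$$

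Here $\int\rho=\frac12$. We shall map $\Sigma$ onto a region bounded by the segment in (10), two circular arcs, and a slit along the real axis that starts at a point of order $a$. On the slit, (6) gives a gain of order $a^2\log(1/a)D$. On the arcs, (5) gives a loss of order $a^2D$, except near their ends. The ends are controlled by summing over all dyadic scales $a$.

**Proof.** *The measure.* Put $a_j=2^{-j}a_0$ and $J=\{j\ge0:a_j^2\ge\delta\}$. Then $0\in J$, and $\bar a=\sum_{j\in J}a_j$ lies in $[a_0,2a_0]$. Let $\omega_j$ be the image of the probability measure $2\rho(y)\,dy$ under

$$\theta_j(y)=\tfrac12\tanh\big(\tfrac14\operatorname{arsinh}(a_j\sinh y)\big),$$

and define $w_\delta=\bar a^{-1}\sum_{j\in J}a_j\omega_j$. By concavity, $|\theta_j(y)|\ge\frac12a_j\tanh(|y|/4)$. Since $\sum_{j\ge0}a_j\log(1/a_j)<\infty$, the last assertion of the theorem follows.

*The scales.* The function $\varphi(s)=\frac12\tan(\frac14\arcsin s)$ is convex on $[0,1]$, where it satisfies $s/8\le\varphi(s)\le s/4$. For $j\in J$, put

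$$\sigma_j=\varphi(a_j/\sqrt2)-\delta\in(0,a_j/4],\qquad T_j=T(\sigma_j),\qquad D_j=D(\sigma_j),$$

and let $I_j=\int\log|P(-\delta+\mathrm i\theta)|\,d\omega_j$. Also put

$$\tau=\log P(1)\ge0,\qquad S=\sum_{j\in J}a_j^3D_j .$$

Thus $T_j=\tau+D_j$. The sum $S$ is finite because $T(\sigma)\to P'(0)$ as $\sigma\to0$.

*One scale.* Fix $j\in J$ and write $a=a_j$. The sine maps $\Sigma$ conformally onto the right half-plane with $[1,\infty)$ removed, and multiplication by $a$ maps this set into itself. Hence $\arcsin(a\sin z)$ is an analytic map of $\Sigma$ into $\Sigma$, and it extends continuously to the closure. Put

$$U(z)=-\delta+\tfrac12\tan\big(\tfrac14\arcsin(a\sin z)\big),\qquad E(u)=\log|P(u)|-T_j\operatorname{Re}u .$$

The tangent has modulus at most one here, so $|U|\le1$. Apply (11) to $H=P(U)e^{-T_jU}$, for which $\log|H|=E(U)$. Since $U(\pi/4)=\sigma_j$, the left side is zero. We split the right side into three parts. In the last two, $Z=a\cosh y$, and $y_0\ge\log(1/a)$ denotes the positive solution of $Z=1$.

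(i) On the left edge, $U(\mathrm iy)=-\delta+\mathrm i\theta_j(y)$. This part contributes $\frac12I_j+\frac12T_j\delta$.

(ii) On the right edge with $|y|\le y_0$, the value of $U$ is the real number $r=\varphi(Z)-\delta$. Convexity gives $\varphi(Z)\ge\sqrt2\,\varphi(a/\sqrt2)$, so $r\ge\sqrt2\,\sigma_j$. Also $r\ge Z/8-a^2\ge Z/16$. By (6), $E(r)\le-Z^2D_j/2560$. As $Z^2\rho(y)\ge a^2/(2\pi)$, this part contributes at most

$$-\frac{\log(1/a)}{2560\pi}\,a^2D_j .$$

(iii) On the right edge with $|y|>y_0$, the value of $U$ is

$$u=-\delta+\tfrac12\tan\big(\tfrac\pi8\pm\tfrac{\mathrm i}4\operatorname{arcosh}Z\big).$$

The formula $\operatorname{Re}\tan(p+\mathrm iq)=\sin2p/(\cos2p+\cosh2q)$ gives

$$\xi:=\operatorname{Re}u+\delta=\frac1{2(1+\sqrt{1+Z})}\ge\frac1{5\sqrt Z}.$$

We claim that

$$E(u)\le30D_j+T_j\delta+(248S+4\tau\delta)\,\xi^{-3}. \tag{12}$$

If $\xi\ge a_j$, then $\operatorname{Re}u\ge\sigma_j$, and (5) gives $E(u)\le30D_j$. Otherwise, choose $i>j$ with $a_i\le\xi<2a_i$. If $i\in J$, then $\operatorname{Re}u\ge\sigma_i$, and (5) at $\sigma_i$ gives

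$$E(u)\le(D_i-D_j)\operatorname{Re}u+30D_i\le31Sa_i^{-3}\le248S\xi^{-3}.$$

If $i\notin J$, then $\xi^3\le\xi^2<4\delta$. The coefficients of $P$ are nonnegative, so $|P(u)|\le P(1)$, and

$$E(u)\le\tau+T_j\delta\le4\tau\delta\,\xi^{-3}+T_j\delta .$$

This proves (12).

For $|y|>y_0$ we have $\rho(y)\le a^2/(\pi Z^2)$ and $Z\ge\frac12e^{|y|-y_0}$. Therefore

$$\int_{|y|>y_0}Z^{3/2}\rho(y)\,dy\le\frac{4\sqrt2}{\pi}a^2\le2a^2 .$$

Since $Z\ge1$ and $\xi^{-3}\le125Z^{3/2}$, this part contributes at most

$$\tfrac12T_j\delta+a^2(60D_j+62000S+1000\tau\delta).$$

Add the three parts and use $T_j\delta\le\tau\delta+a^2D_j$. By the choice of $a_0$, we have $\log(1/a)/(2560\pi)\ge63$ and $1000a^2\le1$. We obtain

$$2a_j^2D_j\le\tfrac12I_j+2\tau\delta+62000\,a_j^2S. \tag{13}$$

*Summation.* Let $I$ be the integral in (10). Multiply (13) by $a_j$ and sum over $J$. Since $62000\sum_ja_j^3\le1$, we get $S\le\bar a(\frac12I+2\tau\delta)$. Hence

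$$I\ge a_0^2D_0-4\tau\delta=4\delta_0(10D_0-\lambda\tau),\qquad\lambda=\delta/\delta_0 .$$

For $\delta=0$ this is nonnegative. For $\delta>0$, inequality (10) follows from (7), because $T_0\ge\tau$ and $P(1/\lambda)\le P(1/\delta)$. □

### 3.3. Worst-case problems

Two standard facts turn Theorem 3.2 into lower bounds. The first is a form of the Bernstein–Walsh inequality.

**Lemma 3.3.** *Let $0<\mu<L$ and $r\ge0$. There is a probability measure $v_r$ on $[\mu,L]$, with infinite support, such that every polynomial $P$ of degree at most $k$ satisfies*

$$\log|P(r)|\le\int\log|P(-s)|\,dv_r(s)+2k\sqrt{\frac{\mu+r}{L-\mu}} .$$

**Proof.** The function $s(\zeta)=\frac12(L+\mu)-\frac14(L-\mu)(\zeta+1/\zeta)$ maps the unit circle onto $[\mu,L]$. Define $G>0$ by $\cosh G=1+2(\mu+r)/(L-\mu)$. Then $s(e^{-G})=-r$ and $G\le2\sqrt{(\mu+r)/(L-\mu)}$. Apply the Poisson inequality in the unit disc to the polynomial $\zeta^kP(-s(\zeta))$ at $e^{-G}$, and let $v_r$ be the image of the Poisson measure under $s$. □

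**Lemma 3.4.** *Let $K\ge1$. In both statements below, $p$ ranges over the real polynomials of degree at most $K+1$.*

(a) *Given $\mu\ge0$, $b>0$ and $w_\delta$, there are a nonsingular diagonal matrix $\Theta$ of order at most $K+3$ with $\|\Theta\|\le b$, and a unit vector $e'$, such that*

$$\log\|p(-A')e'\|\ge\int\log|p(-\mu+2b\,\mathrm i\theta)|\,dw_\delta,\qquad\text{where } A'=\begin{pmatrix}\mu I&\Theta\\-\Theta&\mu I\end{pmatrix}.$$

(b) *Given $v_r$, there are a diagonal matrix $A''$ of order at most $K+3$ with diagonal entries in $[\mu,L]$, and a unit vector $e''$, such that*

$$\log\|p(-A'')e''\|\ge\int\log|p(-s)|\,dv_r .$$

**Proof.** Take the Gauss quadrature rule for $w_\delta$ whose number of nodes is the even one of $K+2$ and $K+3$. By symmetry no node is zero. Let the diagonal of $\Theta$ consist of the nodes multiplied by $2b$. Let $e'$ consist of the square roots of the weights, followed by zeros. The rule is exact up to degree $2K+3$, so

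$$\|p(-A')e'\|^2=\int|p(-\mu+2b\,\mathrm i\theta)|^2\,dw_\delta .$$

Jensen's inequality gives (a). Part (b) follows in the same way from a Gauss rule for $v_r$. □

We can now match Theorem 2.1.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. For all $L\ge2\mu>0$, $b\ge0$ and $K\ge1$, there are a linear map $g$ as in Case 1, with $n\le3K+9$, and a point $x_1\ne x^*$, such that every sequence* (1) *satisfies*

$$\|x_{k+1}-x^*\|\ge2^{-1/2}e^{-Ck/N}\|x_1-x^*\|,\qquad0\le k\le K .$$

**Proof.** We take $C=6/\delta_0^2$. In both examples below, $g(x)=Ax$, $x^*=0$ and $\|x_1\|=1$. Write $x_{k+1}=P(-A)x_1$, with $P$ admissible of order $k$.

Suppose first that $b<\mu/(2\delta_0)$. Then $\nu\le1/\delta_0$ and $N\le2\sqrt\kappa/\delta_0^2$, and the classical bound for quadratic minimization suffices. Take $A=A''$ and $x_1=e''$ for the measure $v_0$. Since $P(0)=1$, Lemmas 3.3 and 3.4 give

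$$\log\|x_{k+1}\|\ge-2\sqrt2\,k/\sqrt\kappa\ge-Ck/N .$$

Now suppose that $\delta=\mu/(2b)\le\delta_0$, and put $r=\mu/\delta^2$. Take $A=\operatorname{diag}(A',A'')$ and $x_1=2^{-1/2}(e',e'')$ for the measures $w_\delta$ and $v_r$. The symmetric part of $A$ has its spectrum in $[\mu,L]$, and the skew part has norm at most $b$. Thus $g$ belongs to Case 1. By Lemma 3.4, $\|x_{k+1}\|\ge2^{-1/2}\exp(\max\{I',I''\})$, where

$$I'=\int\log|P(-\mu+2b\,\mathrm i\theta)|\,dw_\delta,\qquad I''=\int\log|P(-s)|\,dv_r .$$

If $I''\ge0$, we are done. Otherwise Lemma 3.3 gives $\log P(r)\le4k\sqrt{r/L}=4k/(\delta\sqrt\kappa)$. Apply Theorem 3.2 to $P(2bu)$, whose value at $1/\delta$ is $P(r)$. It follows that

$$I'\ge-\frac{16k}{\delta_0}\min\Big\{\delta^2,\frac{\delta}{\sqrt\kappa}\Big\}.$$

Since $\nu\le1/\delta$, the minimum is at most $2/N$. Hence $I'\ge-Ck/N$. □

Theorems 2.1 and 3.5 distinguish three regimes. For $b\le\mu$, the quantity $N$ is of order $\sqrt\kappa$, as in minimization. For $\mu\le b\le\sqrt{\mu L}$, it is of order $(b/\mu)\sqrt\kappa$. For $b\ge\sqrt{\mu L}$, it is of order $(b/\mu)^2$, which the plain step already attains.

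The remaining two theorems settle Cases 2 and 3.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For all $b>0$ and $K\ge1$, there are a nonsingular matrix $\Theta$ of order at most $K+3$ with $\|\Theta\|\le b$, and a point $x_1\ne0$, such that for the map $g(p,q)=(\Theta q,-\Theta^{\mathrm T}p)$ of the saddle function $p^{\mathrm T}\Theta q$, every sequence* (1) *satisfies*

$$\|x_k\|\ge\|x_1\|\quad\text{and}\quad\|g_k\|\ge cb\|x_1\|,\qquad1\le k\le K+1 .$$

**Proof.** Use Lemma 3.4(a) with $\mu=\delta=0$, and let $x_1=e'$. Theorem 3.2, applied to $P_k(2bu)$, gives $\log\|x_k\|\ge0$. The choice $p(u)=uP_k(u)$ in the lemma gives $\log\|g_k\|\ge\log(2b)-C_0$. □

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. For every $K\ge1$, there are a linear nonexpansive map $\Phi$ on $\mathbb R^n$, $n\le2K+6$, with a unique fixed point $x^*$, and a point $x_1\ne x^*$, such that every sequence* (1) *for $g(x)=x-\Phi(x)$ satisfies*

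$$\|x_k-\Phi(x_k)\|\ge\frac{c\,\|x_1-x^*\|}{\sqrt K},\qquad1\le k\le K+1 .$$

**Proof.** Use Lemma 3.4(a) with $\mu=\delta=\delta_0/\sqrt K$ and $b=\frac12$. Let $x_1=e'$ and $\Phi(x)=x-\delta A'x$. Then $\|\Phi\|^2\le(1-\delta^2)^2+\delta^2/4<1$, so $x^*=0$ is the only fixed point. We have $x_k=P(-A')x_1$, with $P$ admissible of order at most $K$. With $p(u)=uP(u)$, Lemma 3.4 and Theorem 3.2 give

$$\|g_k\|\ge\delta\exp(-C_0-4\delta^2K/\delta_0)=\delta_0e^{-C_0-4\delta_0}/\sqrt K .\qquad\square$$

The plain step with $h_k=\frac12$ is the Krasnosel'skii–Mann iteration. Its classical bound $\|g_k\|\le2\|x_1-x^*\|/\sqrt k$ shows that Theorem 3.7 has the right order.

## 4. Connections to other methods

### 4.1. Methods with nonnegative weights

The direction of Camerini, Fratta and Maffioli [4] has the form (1) for every nonnegative deflection parameter. So does the heavy ball method [14], started from rest, with any nonnegative steplengths and momentum coefficients. By the Kuhn–Tucker conditions, the same holds for the projection of $x_k$ onto any intersection of halfspaces $\{x:g_i^{\mathrm T}x\le c_i\}$, $i\le k$. The optimal relaxation method of [3] is of this type.

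The inertial proximal and inertial Krasnosel'skii–Mann methods [1,11], applied to a fixed operator and started from rest, read

$$x_k=z_k+\beta_k(z_k-z_{k-1}),\qquad z_{k+1}=x_k-\eta_kg(x_k),\qquad z_0=z_1,$$

with $\beta_k,\eta_k\ge0$. By induction, $z_k-z_{k+1}$ is a nonnegative combination of $g_1,\dots,g_k$, and hence so is $x_k-x_{k+1}$. The point $z_{k+1}$ is itself a permitted successor of $x_k$ in (1), so the lower bounds apply to both sequences. The same argument covers any number of nonnegative inertial terms. By Theorem 3.7, no rule for such parameters improves the worst-case order $1/\sqrt K$.

Several special cases of this picture were known. Gidel et al. [5] and Zhang and Yu [19] showed that simultaneous steps with constant nonnegative momentum fail on bilinear problems. Shugart and Altschuler [15] discuss the failure of arbitrary nonnegative steplengths without memory. Golowich et al. [6] proved a lower bound of order $1/\sqrt K$ in smooth monotone games for stationary methods with bounded memory. Their coefficients may have either sign but cannot vary. Azizian et al. [2] showed that constant momentum is asymptotically optimal when the spectrum fills an ellipse. The reduction to polynomials is common to this literature. The new ingredients here are Lemma 3.1 and Theorem 3.2, which use only the signs of the coefficients in (4).

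### 4.2. Methods with negative weights

Our lower bounds are caused by the sign restriction in (1). In Case 1 with $b=L$, the extragradient method [9,17] needs $O(\kappa)$ evaluations to halve the distance to $x^*$, whereas $N$ is of order $\kappa^2$. In Case 3, Halpern's iteration has residual $O(1/K)$ [10], which is optimal among general methods [13]. Both methods move within the span of $g_1,\dots,g_k$, but give some of these vectors negative weight.

Negative momentum and negative steplengths have been proposed for saddle point problems in [5,15,16], and the limits of constant negative momentum are studied in [18]. Theorems 3.5–3.7 show that, for methods whose steps are scalar combinations of the $g_i$, negative weights are necessary to beat the orders found here. Longer memory and adaptivity cannot replace them.

## 5. Some additional comments

The constants in Section 3 have no practical meaning. They are so poor because a gain of order $\log(1/a)$ has to overcome a constant loss in the derivation of (13). It would be interesting to find a simple measure for which (10) holds with a moderate constant.

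The lower bounds concern the points generated by (1). They do not cover averages of these points, restarts from an average, alternating updates of primal and dual variables, or changes of metric. They also give no new lower bound for minimization, where $b=0$.

Finally, the examples in Theorems 3.5 and 3.6 depend on $K$ only through the quadrature in Lemma 3.4. If the matrices are replaced by the corresponding multiplication operators on $L^2(w_\delta;\mathbb R^2)$ and $L^2(v_r)$, each of these two theorems holds for all $k$ on a single problem in Hilbert space.
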